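# Fair on Every Window, Competitive on Every Window: Online Learning against All Models That Pass the Same Audit

Claude

*Autonomous unpublished manuscript*

## Abstract

A fair online learner in a changing environment should be accurate and unbiased on every stretch of time. Existing guarantees of this kind compare it with models that satisfy the fairness constraints in every round, which even an unbiased model rarely does on finite batches. Competing with models that are fair only in total is known to be impossible. We show that the problem becomes solvable when the learner and its competitors face the same audit, which allows a disparity of order $\sqrt\tau$ on each window of length $\tau$.

Our deterministic algorithm passes this audit up to polylogarithmic factors. On every window it has regret $\tilde O(\sqrt{\tau(1+P)}/\varepsilon)$ against every sequence of models with path length $P$ that passes the audit there. Here $\varepsilon$ is an unknown local feasibility margin. No stochastic assumption is made, the dependence on the number of constraints is polylogarithmic, and the result extends to tolerances $\tau^\alpha$ with $1/2\le\alpha<1$. For parity of mean scores with a group intercept, no feasibility assumption is needed. Lower bounds show that the regret against fixed models is optimal up to logarithms, and that a one-sided audit would make the problem unsolvable.

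## 1 Introduction

Suppose a lender retrains its scoring model as applications arrive, and a regulator may inspect any period of its history. Over $\tau$ batches, even an unbiased model accumulates a disparity of order $\sqrt\tau$, so a reasonable audit tolerates that much. The lender wants to pass on every period. It also wants to be as accurate, on every period, as the best model that would have passed there.

Zhao et al. [1] formalized window-wise accuracy and fairness as FairSAR, a strongly adaptive regret under long-term constraints. Their analysis requires the comparator to satisfy every constraint in every round. With small batches, this can exclude all informative models. If the comparator need only be fair in total, sublinear regret and sublinear violation are incompatible [2]. We ask whether a learner can compete, on all windows at once, with everything that meets its own standard.

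There are two obstacles. First, a Lagrange multiplier must move at every time scale to keep the learner fair, and an adversary can align the comparator's fluctuations with these movements. Second, a multiplier that remembers old violations forces rapid compensation, which causes linear regret on short windows. We construct a multiplier whose gains pay for its own movement at all scales, and which backs off when compensation is too fast.

Our contributions are as follows.

- We define a pathwise audit that covers round-wise feasibility, sampling noise, seasonal effects and long-range dependence.
- We give an algorithm, FairMSQ, that passes the audit up to polylogarithmic factors. Given a local margin, it is strongly adaptive against all comparators that pass the audit (Theorem 1). It needs neither the margin nor a feasible model as input.
- For score parity with a group intercept, we obtain both guarantees on every data sequence (Theorem 2).
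- We show that the regret rate, the margin, the two-sidedness of the audit and a growing inflation of the tolerance are all necessary (Theorem 3).

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 presents the audit and the algorithm. Sections 5 and 6 prove the upper and lower bounds, and Section 7 concludes.

## 2 Related Work

**Changing environments in online learning.** Without constraints, regret $\tilde O(\sqrt\tau)$ is attainable on every window [3, 4], and so is $\tilde O(\sqrt{\tau(1+P)})$ against moving comparators [5]. Kapralov and Panigrahy [6] and Daniely and Mansour [7] combine discounted predictors at all scales, starting each with a tiny weight. In [7] these predictors also pay for their total variation. Our multipliers follow this design, but must pay for a stronger norm.

**Long-term constraints.** Regret $O(\sqrt T)$ with violation $\tilde O(\sqrt T)$ is known against round-wise feasible comparators [8] and for i.i.d. constraints [9, 10]. Aggarwal [11] bounds the largest violation over windows under noisy feedback. We take exponential multipliers from [8], and from [10, 11] the use of a leak to absorb the primal regret. That an adaptive primal learner can keep multipliers bounded under an unknown margin is due to Castiglioni et al. [12].

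The closest benchmarks are those of Liakopoulos et al. [13], who require feasibility on windows of one fixed length, and Braverman et al. [14], who require closeness to feasibility in earth mover's distance. The latter pair a Lipschitz multiplier with the dual norm of the comparator's spending. We use a multiscale version of this duality. Neither work controls regret on every window.

**Fairness-aware online learning.** Zhao et al. [1] state regret $O((\tau\log T)^{1/2})$ and violation $O((\tau T\log T)^{1/4})$ under strong convexity, building on online meta-learning [15]. We use their formulation but none of their results. Blum et al. [16] prove impossibility results for error rates pooled over time. Like [1], we audit sums of per-batch disparities, to which those results do not apply.

## 3 Preliminaries

### 3.1 Notations

A *window* is a set of consecutive integers, and $[T]=\{1,\dots,T\}$. We write $[x]_+=\max(x,0)$ and $[x]_-=\max(-x,0)$. For a sequence $\varphi$, let $\|\varphi\|_{2,I}=(\sum_{t\in I}\varphi_t^2)^{1/2}$. The notation $O$ hides absolute constants, and $\tilde O$ also hides powers of $\log(mT)$.

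### 3.2 Fairness-Aware Online Learning

In round $t\in[T]$, the learner selects $\theta_t\in\Theta\subset\mathbb R^d$. The adversary then reveals a loss $f_t$ and fairness functions $g_{t,1},\dots,g_{t,m}$. In meta-learning, these are the validation loss and constraints after the base learner has adapted $\theta$ to task $t$. For a comparator sequence $u=(u_t)_{t\in I}$ in $\Theta$, the regret and path length are

$$\mathrm{Reg}_I(u)=\sum_{t\in I}\big(f_t(\theta_t)-f_t(u_t)\big),\qquad P=\sum_{t,\,t+1\in I}\|u_{t+1}-u_t\|.$$

### 3.3 Constraints for Group Fairness

Let $d_t(\theta)$ be the difference between the mean scores of two protected groups in batch $t$. This is the relaxation of demographic parity used in [1], with constraint $g_t=|d_t|-\epsilon$. Restricting the means to positive examples gives equality of opportunity. If the scores are linear and the base learner is affine in $\theta$, as with gradient steps on a squared loss, then $d_t$ is affine.

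## 4 Methodology

### 4.1 Settings and Problem Formulation

A *tolerance* is a function $\beta$ on the positive integers such that $1\le\beta(1)\le T$, $\beta(n)/\sqrt n$ is nondecreasing, and $\beta(n)/n$ is nonincreasing. The main example is $\beta(n)=b\sqrt n$.

**Definition 1 (The audit).** A real sequence $(\xi_t)_{t\in I}$ is *$\beta$-balanced* if $|\sum_{t\in J}\xi_t|\le\beta(|J|)$ for every window $J\subseteq I$. A sequence $(u_t)_{t\in I}$ is *$\beta$-fair on $I$ with margin $\varepsilon\ge0$* if, for each $i\in[m]$, some $\beta$-balanced sequence $(\xi_{t,i})_{t\in I}$ satisfies

$$g_{t,i}(u_t)+\varepsilon\le\xi_{t,i}\qquad\text{for all }t\in I.$$

We omit the margin when it is zero.

In words, all violations can be attributed to balanced fluctuations. For the pair of constraints $g_t=\pm d_t$, fairness says exactly that $|\sum_{t\in J}d_t(u_t)|\le\beta(|J|)$ on every subwindow. The definition covers the following cases.

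- A round-wise feasible comparator is fair, with $\xi=0$.
- If $\mathbb E[g_{t,i}(u_t)\mid\text{past}]\le0$, then by the Azuma–Hoeffding inequality $u$ is $b\sqrt n$-fair with probability $1-\delta$, where $b=\sqrt{2\ln(2mT^2/\delta)}$.
- A comparator that is feasible on average over each of a run of consecutive blocks of length $B$ is $2\sqrt{Bn}$-fair. To see this, subtract the block means.
- If $u$ is feasible up to sub-Gaussian noise whose window sums have scale $n^\alpha$, then it is $\tilde O(n^\alpha)$-fair with high probability.

### 4.2 Multi-Scale Queues

Let $c_0$ be a sufficiently large absolute constant, and set

$$L=\lceil c_0\ln(2mT)\rceil,\quad K=\lceil\log_2T\rceil,\quad A=100L^2,\quad \kappa=102L^2,\quad H=5LA.$$

For $k=0,\dots,K$, set

$$n_k=2^k,\qquad a_k=A\beta(n_k),\qquad \rho_k=La_k/n_k,\qquad w=1/(2mTL\kappa\rho_0).$$

The rates $\rho_k$ are nonincreasing in $k$. Define

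$$S_k(q)=[q-\rho_k]_+-[q+\kappa\rho_k]_-,\qquad \psi_k(q)=w\,\mathrm{sign}(q)\big(\exp(|q|/a_k)-1\big).$$

Each constraint has one signed queue per scale, starting at $Q_1^k=0$. We suppress the constraint index and write $g_t$ for $g_{t,i}(\theta_t)$. The multiplier is

$$\lambda_t=\sum_{k=0}^K\mu_t^k,\qquad \mu_t^k=\psi_k(Q_t^k).$$

After round $t$, all scales receive the same input:

$$v_t=\min\Big\{v\ge g_t:\ \sum_k\psi_k\big(S_k(Q_t^k+v)\big)\ge0\Big\},\qquad Q_{t+1}^k=S_k(Q_t^k+v_t).\tag{1}$$

We call $Q_t^k+v_t-Q_{t+1}^k$ the *leak*. It lies in $[-\kappa\rho_k,\rho_k]$. It equals $\rho_k$ if $Q_{t+1}^k>0$, and $-\kappa\rho_k$ if $Q_{t+1}^k<0$.

Negative queues lower the multiplier when the learner compensates too quickly. They drain $\kappa$ times faster than positive queues, so they cannot hide a large positive queue for long.

### 4.3 Learning Experts

Let $\Lambda_t=\sum_i\lambda_{t,i}$ and $G_t=1+\Lambda_t$. Expert $j\in[2L]$ has a rate $\eta_j=2^{-j}$, a point $y_{t,j}\in\Theta$ and a weight $p_{t,j}$. It is *active* in round $t$ if $\eta_jG_t\le1/2$, and *sleeping* otherwise. The learner plays

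$$\theta_t=\frac{\sum_{j\text{ active}}p_{t,j}\eta_jy_{t,j}}{\sum_{j\text{ active}}p_{t,j}\eta_j},\tag{2}$$

or an arbitrary point if no expert is active.

Let $\nabla_t=\nabla f_t(\theta_t)+\sum_i\lambda_{t,i}\nabla g_{t,i}(\theta_t)$. Put $\nu_{t,j}=\langle\nabla_t,\theta_t-y_{t,j}\rangle$ for active experts and $\nu_{t,j}=0$ for sleeping ones. Every expert is updated by

$$y_{t+1,j}=\mathrm{Proj}_\Theta(y_{t,j}-\eta_j\nabla_t),\qquad p_{t+1,j}=p_{t,j}(1+\eta_j\nu_{t,j})+1.\tag{3}$$

This part combines standard tools: gradient descent [17], Prod with several learning rates [18], and fixed share [19].

### 4.4 An Efficient Algorithm: FairMSQ

> **Algorithm 1.** Input: $T$, $m$, $\beta$.
> Set all queues to $0$ and all weights to $1$, and choose any points $y_{1,j}\in\Theta$. For each $t\in[T]$:
> 1. Compute the multipliers and play $\theta_t$ by (2).
> 2. Observe $f_t$ and $g_{t,1},\dots,g_{t,m}$.
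> 3. Update the experts by (3), and the queues of each constraint by (1).

## 5 Analysis

**Assumption 1.** The set $\Theta$ is compact and convex, with diameter at most $1$. The functions $f_t:\Theta\to[0,1]$ and $g_{t,i}:\Theta\to[-1,1]$ are convex, with subgradients of norm at most $1$.

Let $M=3600\kappa HL^3=O(L^8)$. For $\varepsilon\in(0,1]$, let $r_\varepsilon$ be the least positive integer $r$ with $M\beta(r)\le\varepsilon r$, or $\infty$ if there is none. For $\beta(n)=b\sqrt n$ we have $r_\varepsilon=\lceil(Mb/\varepsilon)^2\rceil$.

**Theorem 1.** *Under Assumption 1, the following holds for every sequence of functions, including adaptively chosen ones.*

*(i) Suppose some fixed parameter is $\beta$-fair on $[T]$. Then $(\theta_t)$ is $\kappa H\beta$-fair on $[T]$, and*

$$\sum_{t\in I}g_{t,i}(\theta_t)\le H\beta(|I|)\qquad\text{for all windows }I\subseteq[T]\text{ and all }i.$$

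*Here $H=O(L^3)$ and $\kappa H=O(L^5)$. Moreover, $\mathrm{Reg}_{[T]}(u)\le8L\sqrt T+1$ for every fixed $u$ that is $\beta$-fair on $[T]$.*

*(ii) Suppose instead that each window of length at most $2r_\varepsilon$ has a fixed parameter that is $\beta$-fair on it with margin $\varepsilon$. This parameter may depend on the window. Then the same fairness bounds hold. Moreover, for every window $I$ of length $\tau$ and every sequence $u$ that is $\beta$-fair on $I$,*

$$\mathrm{Reg}_I(u)\le\frac{140M\beta(\tau)}{\varepsilon}+69\sqrt{\min(r_\varepsilon,\tau)\,\tau P}.$$

*For $\beta(n)=b\sqrt n$ this is $\tilde O\big(b\sqrt{\tau(1+P)}/\varepsilon\big)$.*

Adding an intercept $c$ to the scores of one group changes the disparity to $\Delta_t(\theta,c)=d_t(\theta)+c$. If the learner may do this, all feasibility assumptions disappear.

**Theorem 2 (Parity without feasibility assumptions).** *Let $\Theta$ be as above and $\beta(n)=b\sqrt n$. Let $d_t:\Theta\to[-1,1]$ be affine and $1$-Lipschitz, and let the losses $F_t:\Theta\times\mathbb R\to\mathbb R$ be convex and $1$-Lipschitz. There is a deterministic learner that, on every sequence and every window $I$, satisfies both of the following.*

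- *Its total disparity on $I$ has absolute value $\tilde O(b\sqrt{|I|})$.*
- *Its regret on $I$ is $\tilde O(b\sqrt{|I|(1+P)})$ against every sequence $u_t\in\Theta\times[-2,2]$ with $|\sum_{t\in J}\Delta_t(u_t)|\le b\sqrt{|J|}$ for all windows $J\subseteq I$.*

Since $1/w=O(mT^2L^6)$, we can choose $c_0$ so that

$$L\ge K+3,\quad \sqrt T\exp(L)\le2^{2L-1},\quad \ln(2L(T+1))\le L-\tfrac12,\quad 1+\frac{40LT^2}{w}\le\exp(L-1).\tag{4}$$

Lemmas 1–5 concern a single constraint.

**Lemma 1.** *For all $t$, we have $g_t\le v_t\le1$ and $\lambda_{t+1}v_t=\lambda_{t+1}g_t$. Every tail sum $U_t^k=\sum_{j\ge k}\mu_t^j$ is nonnegative.*

*Proof.* Assume inductively that $\lambda_t\ge0$, and that $Q_t^k=0$ whenever $\rho_k\ge1$. The input $v=1$ leaves those queues at zero and decreases no other queue. So it is admissible in (1), and $v_t\in[g_t,1]\subseteq[-1,1]$. This preserves the induction hypothesis. If $v_t>g_t$, then minimality and continuity give $\lambda_{t+1}=0$.

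Suppose some tail sum is negative. Take the first such $t$, and then the least $k$ with $U_t^k<0$. Since $U_t^0=\lambda_t\ge0$, we have $k\ge1$ and $Q_t^{k-1}>0$. Let $s<t$ be the last time with $Q_s^{k-1}\le0$, and let $V=v_s+\dots+v_{t-1}$. For every $j\ge k$,

$$Q_t^j-Q_s^j\ge V-\rho_j(t-s)\ge V-\rho_{k-1}(t-s)=Q_t^{k-1}-Q_s^{k-1}>0.$$

Hence $U_t^k>U_s^k\ge0$, a contradiction. ∎

Let $T^*\le T+1$ be the largest time such that $|Q_t^k|\le La_k$ for all $t\le T^*$, all scales and all constraints. Clearly $T^*\ge2$. We work up to $T^*$ and show at the end that $T^*=T+1$.

**Lemma 2.** *For every window $J\subseteq[T^*-1]$,*

$$-\kappa H\beta(|J|)\le\sum_{t\in J}v_t\le H\beta(|J|).$$

*For $s<t\le T^*$ and every $k$,*

$$[Q_t^k]_+-[Q_s^k]_+\le H\beta(t-s),\qquad [Q_t^k]_--[Q_s^k]_-\le\kappa H\beta(t-s).$$

*Proof.* Choose $k$ with $|J|\le n_k<2|J|$. The sum of the inputs is the change in $Q^k$ plus its total leak. The change has absolute value at most $2La_k\le4LA\beta(|J|)$. The total leak lies in $[-\kappa\rho_k|J|,\rho_k|J|]$, and $\rho_k|J|\le LA\beta(|J|)$. This proves the first claim.

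For the second, fix any $k$ and assume $Q_t^k>0$. Let $s'$ be the last time in $[s,t)$ with $Q^k_{s'}\le0$, or $s'=s$ if there is none. All leaks from $s'$ to $t$ are positive, so $Q_t^k-Q_{s'}^k\le H\beta(t-s)$. Also $Q_{s'}^k\le[Q_s^k]_+$. The negative part is symmetric. ∎

The next lemma shows that a large positive queue must have been visible in the multiplier. We set $\lambda_t=0$ for $t\le0$.

**Lemma 3.** *For $t\le T^*$ and every $k$,*

$$[\mu_t^k]_+\le2w+\frac{150L^2}{n_k}\sum_{q=0}^{n_k-1}\lambda_{t-q}.$$

*Proof.* Assume $\mu_t^k>2w$, so that $Q_t^k>a_k$. Let $s$ be the last time in $[\max(1,t-n_k),t)$ with $Q_s^k\le Q_t^k-a_k$. If there is none, then $t-n_k>1$, and we take $s=t-n_k$. Put $\ell=t-s\le n_k$. On $(s,t]$ the queue $Q^k$ exceeds $Q_t^k-a_k>0$, so

$$V:=v_s+\dots+v_{t-1}=Q_t^k-Q_s^k+\rho_k\ell.$$

In the first case $V\ge a_k$, and Lemma 2 gives $1/(5L)\le\beta(\ell)/\beta(n_k)\le\sqrt{\ell/n_k}$. In the second case $\ell=n_k$ and $V\ge-La_k+\rho_kn_k=0$. In both cases,

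$$V\ge0\qquad\text{and}\qquad\ell\ge n_k/(25L^2).$$

For $j<k$, let $N_j$ count the times in $(s,t]$ at which $Q^j<0$. Summing the leaks gives

$$2La_j\ge Q_t^j-Q_s^j\ge V-\rho_j\ell+\kappa\rho_jN_j.$$

Thus $N_j\le(2n_j+\ell)/\kappa$, and

$$\sum_{j<k}N_j\le\frac{2n_k+L\ell}{\kappa}\le\frac{(50L^2+L)\ell}{\kappa}\le\frac\ell2.$$

So at least $n_k/(50L^2)$ times $t'\in(s,t]$ have no negative queue below scale $k$. At each of them, $U_{t'}^{k+1}\ge0$ gives

$$\lambda_{t'}\ge\mu_{t'}^k\ge\psi_k(Q_t^k-a_k)\ge(\mu_t^k-2w)/3.$$

Sum over these times. ∎

For a finitely supported sequence $\varphi$ on $\mathbb Z$, define the norm

$$\|\varphi\|_\beta=\sup\Big\{\sum_t\varphi_t\xi_t:\ \xi\text{ is }\beta\text{-balanced on }\mathbb Z\Big\}.$$

A balanced sequence on a window remains balanced when extended by zero. The last bound in the next lemma is a discrete estimate in the style of Young integration [20].

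**Lemma 4.** *We have $\|\varphi\|_2\le\|\varphi\|_\beta$ and $\sum_t|\varphi_{t+1}-\varphi_t|\le2\|\varphi\|_\beta$. For every power of two $n$,*

$$\|\varphi\|_\beta\le\frac{\beta(n)}n\|\varphi\|_1+\sum_{q=1,2,4,\dots,n/2}\frac{\beta(q)}q\sum_t[\varphi_t-\varphi_{t-q}]_+.$$

*Proof.* The first bound follows by testing with $\xi=\varphi/\|\varphi\|_2$, which is balanced by Cauchy–Schwarz. For the second, test with $\xi_t=(\sigma_{t-1}-\sigma_t)/2$, where $\sigma_t=\mathrm{sign}(\varphi_{t+1}-\varphi_t)$. Its window sums telescope and lie in $[-1,1]$.

For the third, let $(\mathcal M_q\varphi)_t=\frac1q\sum_{j=0}^{q-1}\varphi_{t-j}$. For balanced $\xi$ and finitely supported $\chi$, we have $|\langle\mathcal M_q\chi,\xi\rangle|\le\|\chi\|_1\beta(q)/q$. Now write

$$\varphi=\mathcal M_n\varphi+\sum_q(\mathcal M_q-\mathcal M_{2q})\varphi,\qquad(\mathcal M_q-\mathcal M_{2q})\varphi=\tfrac12\mathcal M_q(\varphi-\varphi_{\cdot-q}).$$

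The sequence $\varphi-\varphi_{\cdot-q}$ sums to zero, so half its $\ell_1$ norm equals the sum of its positive parts. ∎

Define the size of the state and the dissipation by

$$E_t=\sum_k|\mu_t^k|,\qquad D_t=\sum_k\rho_k\big([\mu_t^k]_++\kappa[\mu_t^k]_-\big).$$

The central lemma says that the dissipation pays for the multiplier's correlation with any balanced sequence, even one chosen in hindsight.

**Lemma 5.** *For every window $I=[s,e]\subseteq[T^*-1]$ of length $\tau$ and every $\beta$-balanced $\xi$ on $I$,*

$$\sum_{t\in I}\lambda_t(\xi_t-g_t)+9L\|\lambda\|_{2,I}+\frac12\sum_{t\in I}D_{t+1}\le3\kappa H\beta(\tau)E_s+\frac1m.$$

*Proof.* Let $N$ be the $\|\cdot\|_\beta$ norm of the sequence that equals $\lambda$ on $[s,e+1]$ and zero elsewhere.

*Step 1: bounding $N$.* Fix a scale $k$ and a sign. Let $\varphi_t=[\mu_t^k]_\pm$ on $[s,e+1]$ and zero elsewhere. Put $c=1$ for the positive part and $c=\kappa$ for the negative part. Convexity of the exponential and Lemma 2 give, for $s\le t'<t\le e+1$,

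$$\varphi_t-\varphi_{t'}\le(\varphi_t+w)\,cH\beta(t-t')/a_k.$$

Apply this with $t'=\max(s,t-q)$ to obtain

$$\sum_t[\varphi_t-\varphi_{t-q}]_+\le\min(q,\tau+1)\,\varphi_s+\frac{cH\beta(q)}{a_k}\sum_{t\in I}(\varphi_{t+1}+w).$$

For $q\le n_k$, the two monotonicity properties of $\beta$ give

$$\frac{\beta(q)}q\min(q,\tau+1)\le2\beta(\tau),\qquad\frac{H\beta(q)^2}{q\,a_k}\le\frac{5L\beta(n_k)}{n_k}=\frac{5\rho_k}A.$$

Also $\beta(n_k)/n_k\le\min(\beta(\tau),\rho_k/A)$. Lemma 4 with $n=n_k$ has at most $L$ terms, so

$$\|\varphi\|_\beta\le2L\beta(\tau)\varphi_s+\frac{5L}A\,c\rho_k\sum_{t\in I}(\varphi_{t+1}+w).$$

Sum over scales and signs, and use $2L\kappa\rho_0wT=1/m$:

$$N\le2L\beta(\tau)E_s+\frac{5L}A\Big(\sum_{t\in I}D_{t+1}+\frac1m\Big).\tag{5}$$

*Step 2: the potential.* Let $\Psi_k(q)=\int_0^q\psi_k$ and $\Phi_t=\sum_k\Psi_k(Q_t^k)$. Each $\Psi_k$ is convex, and $0\le\Psi_k\le a_k|\psi_k|$. By convexity, the values of the leaks, and Lemma 1,

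$$\Phi_{t+1}-\Phi_t\le\sum_k\mu_{t+1}^k(Q_{t+1}^k-Q_t^k)=\lambda_{t+1}g_t-D_{t+1}.$$

Next we bound $\Phi_s-\Phi_{e+1}$. A scale with $n_k\le\tau$ contributes at most $a_k|\mu_s^k|\le A\beta(\tau)|\mu_s^k|$. By convexity and Lemma 2, a scale with $n_k>\tau$ contributes at most

$$|\mu_s^k|\,|Q_s^k-Q_{e+1}^k|\le|\mu_s^k|\big(\kappa H\beta(\tau)+\kappa\rho_k\tau\big)\le2\kappa H\beta(\tau)|\mu_s^k|.$$

Lemma 4 gives $\sum_{t\in I}|\lambda_{t+1}-\lambda_t|\le2N$. Since $|g_t|\le1$, it follows that

$$\sum_{t\in I}\lambda_tg_t\ge\sum_{t\in I}D_{t+1}-2\kappa H\beta(\tau)E_s-2N.\tag{6}$$

*Step 3: combining.* Both $\sum_{t\in I}\lambda_t\xi_t$ and $\|\lambda\|_{2,I}$ are at most $N$. By (6), the left side of the lemma is at most

$$10LN-\frac12\sum_{t\in I}D_{t+1}+2\kappa H\beta(\tau)E_s.$$

Substitute (5), and use $50L^2/A=1/2$ and $20L^2\le\kappa H$. ∎

**Lemma 6.** *Let $I\subseteq[T^*-1]$ be a window, $W=\|G\|_{2,I}$ and $\bar G=\max_{t\in I}G_t$. For every sequence $u$ with path length $P$,*

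$$\sum_{t\in I}\langle\nabla_t,\theta_t-u_t\rangle\le\Pi_I(P):=4\sqrt{L+P}\,W+4(L+P)\bar G.$$

*In particular, $\Pi_I(0)\le8L\sqrt{|I|}+8L\|\Lambda\|_{2,I}$.*

*Proof.* By (2), $\sum_jp_{t,j}\eta_j\nu_{t,j}=0$. So the total weight never exceeds $2L(T+1)$. Since $|\eta_j\nu_{t,j}|\le1/2$, every weight is at least $1$.

Suppose expert $j$ is active throughout $I$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, together with $|\nu_{t,j}|\le G_t$ and (4), we get

$$\sum_{t\in I}\nu_{t,j}\le(L-\tfrac12)/\eta_j+\eta_jW^2.$$

The projected gradient step satisfies

$$2\eta_j\langle\nabla_t,y_{t,j}-u_t\rangle\le\|y_{t,j}-u_t\|^2-\|y_{t+1,j}-u_t\|^2+\eta_j^2G_t^2.$$

Since $\Theta$ has diameter at most $1$, summing gives $\sum_{t\in I}\langle\nabla_t,y_{t,j}-u_t\rangle\le(\frac12+P)/\eta_j+\eta_jW^2/2$. The two bounds add up to at most $(L+P)/\eta_j+2\eta_jW^2$.

Let $\eta^*=\min\{1/(2\bar G),\sqrt{L+P}/W\}$. Up to time $T^*$ we have $G_t\le\exp(L)$, so (4) gives $\eta^*\in[2^{-2L},1/2]$. The expert with $\eta_j\in(\eta^*/2,\eta^*]$ is active throughout $I$ and gives the claim. ∎

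**Proof of Theorem 1.** From now on, $D_t$ and $E_t$ are summed over all constraints. Let $u$ be $\beta$-fair with margin $\delta\ge0$ on $I=[s,e]\subseteq[T^*-1]$. Apply Lemma 6 to the convex functions $f_t+\sum_i\lambda_{t,i}g_{t,i}$, and add Lemma 5 for each constraint:

$$\mathrm{Reg}_I(u)+\delta\sum_{t\in I}\Lambda_t+9L\|\Lambda\|_{2,I}+\frac12\sum_{t\in I}D_{t+1}\le\Pi_I(P)+3\kappa H\beta(|I|)E_s+1.\tag{7}$$

*Continuation.* We claim that $D_{T^*}\le20LT$ implies $T^*=T+1$. Since $\rho_k\ge1/(2T)$, this bound gives $|\mu_{T^*}^k|\le40LT^2$. By (4), $|Q_{T^*}^k|\le(L-1)a_k$. One more round increases $|Q^k|$ by at most $1\le a_k$, so $T^*\le T$ would contradict maximality.

Once $T^*=T+1$, both fairness bounds follow from $g_t\le v_t$ and Lemma 2.

*Part (i).* Apply (7) on $[T^*-1]$ to a fixed fair $u$. Since $E_1=0$,

$$\mathrm{Reg}_{[T^*-1]}(u)+\tfrac12D_{T^*}\le8L\sqrt T+1.$$

The regret is at least $-T$, so $D_{T^*}\le20LT$ and $T^*=T+1$. The same display gives the regret bound.

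*Part (ii).* Write $r=r_\varepsilon\ge M$. Minimality of $r$ gives $n<M\beta(n)/\varepsilon$ for $n<r$. Since $r\le2(r-1)$, it follows that

$$\min(\tau,r)\le2M\beta(\tau)/\varepsilon\qquad\text{for all }\tau\ge1.\tag{8}$$

This proves the regret bound for $\tau\le r$. If $r\ge T$, part (i) supplies the fairness bounds. So assume $r<T$.

Let $Y$ be the maximum of $\sum_{t\in J}\Lambda_t$ over windows $J\subseteq[T^*-1]$ of length at most $r$. Each multiplier is nonnegative, so $E_t$ is at most twice the sum of the positive parts $[\mu_t^k]_+$. Lemma 3 therefore gives

$$E_t\le1+300L^2\sum_{k=0}^K\frac1{n_k}\sum_{q=0}^{n_k-1}\Lambda_{t-q}.$$

By averaging, any $r$ consecutive rounds in $[T^*-1]$ contain a round $s$ with

$$E_s\le1+300L^3Y/r.\tag{9}$$

Round $1$ also satisfies (9).

Take any window $J\subseteq[T^*-1]$ of length at most $r$, with last round $e$. Extend it to the left to a window of length at most $2r$ whose first round satisfies (9). Apply (7) there to a fixed parameter with margin $\varepsilon$. The regret against it is at least $-2r$, so

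$$\begin{aligned}\varepsilon\sum_{t\in J}\Lambda_t+L\|\Lambda\|_{2,J}+\tfrac12D_{e+1}&\le2r+8L\sqrt{2r}+1+6\kappa H\beta(r)\Big(1+\frac{300L^3Y}r\Big)\\&\le3r+\varepsilon Y/2.\end{aligned}$$

The last step uses $M\beta(r)\le\varepsilon r$. Maximizing over $J$ gives $Y\le6r/\varepsilon$, so the right side is at most $6r$. Consequently

$$\|\Lambda\|_{2,J}\le6r/L\quad\text{for all such }J,\qquad D_{T^*}\le12r\le20LT.\tag{10}$$

Hence $T^*=T+1$, and the fairness bounds hold.

Finally, let $u$ be fair on a window $I$ of length $\tau>r$. If $r(1+P)>\tau$, then $\mathrm{Reg}_I(u)\le\tau\le\sqrt{r\tau(1+P)}$. Otherwise, discard fewer than $r$ initial rounds so that the remaining window $I'$ starts at a round $s$ satisfying (9). Then $E_s\le1801L^3/\varepsilon$.

Cover $I'$ by at most $2\tau/r$ windows of length at most $r$. By (10) and $r\ge L^2$, on $I'$ we have $W\le10\sqrt{r\tau}/L$ and $\bar G\le7r/L$. Therefore

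$$\Pi_{I'}(P)\le40\sqrt{r\tau(1+P)}+28r(1+P)\le68\sqrt{r\tau(1+P)}.$$

Apply (7) on $I'$ and add $r$ for the discarded rounds. In both cases,

$$\mathrm{Reg}_I(u)\le69\sqrt{r\tau(1+P)}+2M\beta(\tau)/\varepsilon.$$

By (8), $\sqrt{r\tau}\le2M\beta(r)\sqrt{\tau/r}/\varepsilon\le2M\beta(\tau)/\varepsilon$. This gives the stated bound. ∎

**Proof of Theorem 2.** Run FairMSQ on $\Theta\times[-2,2]$ with loss $(F_t-\Delta_t)/15$ and the single constraint $\Delta_t/15$. Assumption 1 holds after dividing the coordinates by $5$ and adding constants to the losses. Every point $(\theta,-2)$ has margin $1/15$ in every round, so Theorem 1(ii) applies.

Let $z_t=(\theta_t,c_t)$ be the iterates. Put $\sigma_0=0$ and $\sigma_t=15v_t-\Delta_t(z_t)\in[0,18]$. The learner deploys $\hat z_t=(\theta_t,c_t+\sigma_{t-1})$. On $I=[s,e]$,

$$\sum_{t\in I}\Delta_t(\hat z_t)=15\sum_{t\in I}v_t+\sigma_{s-1}-\sigma_e.$$

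By Lemma 2, this has absolute value $\tilde O(b\sqrt{|I|})$. Since $F_t$ is $1$-Lipschitz,

$$\sum_{t\in I}F_t(\hat z_t)\le18+\sum_{t\in I}\big(F_t(z_t)+\sigma_t\big)=18+\sum_{t\in I}(F_t-\Delta_t)(z_t)+15\sum_{t\in I}v_t.$$

By Theorem 1(ii) and Lemma 2, the right side is at most $\sum_{t\in I}(F_t-\Delta_t)(u_t)+\tilde O(b\sqrt{|I|(1+P)})$. The bound $|\sum_{t\in I}\Delta_t(u_t)|\le b\sqrt{|I|}$ completes the proof. ∎

**Discussion for Upper Bounds.** Table 1 compares the guarantees. For constant $b$ and $\varepsilon$, and up to logarithms, Theorem 1 attains the regret stated in [1] and lowers the violation from $(\tau T)^{1/4}$ to $\sqrt\tau$. It does so against a much larger class of comparators, and without strong convexity.

*Table 1. Bounds in $\tau$ hold on every window. The others concern $[T]$.*

| Method | Comparator | Regret | Violation |
|---|---|---|---|
| [8] | feasible in every round | $O(\sqrt T)$ | $\tilde O(\sqrt T)$, positive parts |
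| [10] | feasible in mean, i.i.d. constraints | $O(\sqrt T)$ | $\tilde O(\sqrt T)$ |
| [13], parameter $V$ | feasible on windows of length $B$ | $O(BT/V+\sqrt T)$ | $O(\sqrt{VT})$ |
| [1], as stated | feasible in every round | $O(\sqrt{\tau\log T})$ | $O((\tau T\log T)^{1/4})$ |
| FairMSQ | any $b\sqrt n$-fair sequence | $\tilde O(b\sqrt{\tau(1+P)}/\varepsilon)$ | $\tilde O(b\sqrt\tau)$ |

**Complexity.** FairMSQ stores $O((d+m)L)$ numbers. Each round uses one subgradient per function and $2L$ projections onto $\Theta$. It also solves at most $m$ monotone scalar equations, each with $K+1$ terms.

## 6 Lower Bounds

Let $m=1$ and $\mathrm{Vio}=\sum_{t\le T}g_t(\theta_t)$. For $R\ge1$, call a learner *$R$-adaptive* if, on every window $I$, its regret is at most $R\sqrt{|I|}$ against each fixed point that is feasible in every round of $I$. For randomized learners, all quantities are expectations.

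**Theorem 3.** *The following hold on instances that satisfy Assumption 1.*

*(a) (The rate.) Let $\tau$ divide $T$, let $\beta(\tau)\le\tau/2$, and let $0<\varepsilon\le1/2$. There is an instance with margin $\varepsilon$ on which $\mathrm{Vio}\le T\beta(\tau)/(2\tau)$ forces regret at least $\frac14\min\{\tau,\beta(\tau)/\varepsilon\}$ on some window of length $\tau$, against a fixed point that is $\beta$-fair there.*

*(b) (The margin.) Let $T\ge32R^2$. Every $R$-adaptive learner has $\mathrm{Vio}\ge T/(64R^2)$ on some instance in which one point is feasible in all rounds.*

*(c) (Two-sidedness.) Let $n=\lceil256R^2\rceil$ and let $n^2+n$ divide $T$. There is an instance with margin $1/4$, and a point $u$ with $\sum_{t\in J}g_t(u)\le\sqrt{|J|}$ for all windows $J$, such that every learner that is $R$-adaptive on this instance has*

$$\mathrm{Reg}_{[T]}(u)+\mathrm{Vio}\ge\frac{T}{16(n+1)}.$$

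*(d) (Inflation.) Let $\beta(n)=\sqrt n$. A learner whose regret on $[T]$ is at most $T^{3/4}$ against all fixed $\beta$-fair points has $\mathrm{Vio}=\Omega(\sqrt{T\log T})$ on some instance that has such a point.*

For $\beta(n)=bn^\alpha$ with fixed $\alpha<1$, part (a) applies to every learner with violation $\tilde O(\beta(T))$, at all lengths up to $T/\mathrm{polylog}\,T$. Part (c) explains the absolute value in Definition 1. If comparators may compensate in bursts, then polylogarithmic $R$ forces nearly linear regret or violation.

*Proof.* (a) Let $\gamma=\beta(\tau)/\tau$ and $\Theta=[0,1]$. Set $f_t(\theta)=1-\theta$ and $g_t(\theta)=(\gamma+\varepsilon)\theta-\varepsilon$. The point $0$ has margin $\varepsilon$. The point $1$ has zero loss and is fair on every window of length $\tau$. If $\mathrm{Vio}\le\gamma T/2$, the learner's average loss is at least $\gamma/(2(\gamma+\varepsilon))\ge\frac14\min\{1,\gamma/\varepsilon\}$. Some block of length $\tau$ has at least this average.

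(b) Let $\Theta=[0,1]$ and $f_t(\theta)=1-\theta$. Mark each round independently with probability $p=1/(32R^2)$. Set $g_t(\theta)=\theta$ in marked rounds and $g_t=0$ otherwise. The point $0$ is always feasible, and the point $1$ is feasible on every unmarked run. Summing the regret over these runs and applying Cauchy–Schwarz and Jensen's inequality gives

$$\mathbb E\sum_t(1-\theta_t)\le R\sqrt{T(pT+1)}+pT\le T/2.$$

The mark of round $t$ is independent of $\theta_t$, so $\mathbb E\,\mathrm{Vio}=p\sum_t\mathbb E\,\theta_t\ge pT/2$.

(c) Each period consists of a long phase of $n^2$ rounds with $(h_t,\pi_t)=(1/n,1)$, followed by a short phase of $n$ rounds with $(h_t,\pi_t)=(-1,1/2)$. On $\Theta=[0,1/2]^2$, set

$$g_t(x,y)=(h_tx-y)/2,\qquad f_t=\tfrac12-\pi_tg_t.$$

The point $(0,1/2)$ has margin $1/4$. The point $u=(1/2,0)$ satisfies $\sum_{t\in J}g_t(u)\le\frac14\min\{|J|/n,n\}\le\sqrt{|J|}$. Along any sequence of decisions,

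$$\sum_t\big(f_t-\tfrac12\big)=-\sum_tg_t+\frac12\sum_{t\text{ in short phases}}g_t.$$

With $q=T/(n^2+n)$ periods, this equals $-qn/8$ for $u$. On a short phase, the learner's regret against the origin is $-\frac12\sum g_t(\theta_t)$, and this is at most $R\sqrt n\le n/16$. So the learner's value is at least $-\mathrm{Vio}-qn/16$. Subtracting the two values proves the claim.

(d) We adapt the increasing-rewards construction of [21]. Let $d=\lfloor(\log_2T)/16\rfloor$, $n=\lfloor T/d\rfloor$ and $\Theta=\{x\in\mathbb R_+^d:\sum_jx_j\le1/2\}$. Phase $j\le d$ lasts $n$ rounds, with $f_t(x)=1-4^{j-d}x_j$ and $g_t(x)=2x_j/\sqrt n$. Instance $j$ runs the first $j$ phases and then uses $f_t=1$ and $g_t=0$. Half of the $j$-th unit vector is fair on it.

Let $\bar x_j$ be twice the learner's average $j$-th coordinate in phase $j$. It is the same on instances $j$ and $d$. The regret on instance $j$ is at least $\frac n2\,4^{j-d}(\frac23-\bar x_j)$. Since $4^d\le T^{1/8}$, the regret bound forces $\bar x_j\ge1/3$ for all $j$ when $T$ is large. On instance $d$, therefore, $\mathrm{Vio}\ge d\sqrt n/3=\Omega(\sqrt{T\log T})$. ∎

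## 7 Conclusion

Given a local margin, a learner can be fair on every window while competing on every window with all models that pass the same audit, up to polylogarithmic factors and for arbitrary data. For score parity, a group intercept supplies the margin. The audit must limit bursts of compensation as well as bursts of violation.

The results require convexity after task adaptation, and they concern sums of per-batch disparities rather than pooled rates. The constants and logarithmic exponents are large and have not been optimized. In particular, the best inflation of the window violation in Theorem 1(i) lies between $\sqrt{\log T}$ and $\log^3T$ for a single constraint and $\beta(n)=\sqrt n$, and its exact order remains open.
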